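# Exact Minimax Risks and Dimension Thresholds for Latent Memberships in Random-Design Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-component mixed regression with Gaussian design and noise-to-signal ratio $r$, the minimax mis-clustering risk is known to have order $\min(1,r)$ when $p/n$ is below a small unspecified constant. We show that there are three regimes as $\delta=\lim p/n$ grows. Let $c_0$ be the smallest permitted group proportion, and let $r\to0$ subexponentially. The risk is asymptotic to an explicit multiple of $r$ for $\delta<c_0$, and to an explicit multiple of $r\sqrt{\log(1/r)}$ for $c_0<\delta<1/2$. For $\delta>1/2$ it does not vanish, even without noise. In each regime we also determine the limiting minimax probability of exact recovery. A leave-one-out procedure approaches these limits without knowing the noise level, separation or covariance. It runs in polynomial time whenever $\delta$ is below an absolute constant, however small $c_0$ is.

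## 1 Introduction

In a mixed regression, each observation follows one of several linear laws, and the label identifying that law is hidden. We ask how accurately the labels can be recovered when the number of covariates is comparable to the sample size. The model is
$$y_i=x_i^\top\beta_{z_i}+\epsilon_i,\qquad x_i\overset{\rm iid}{\sim}N_p(0,\Sigma),\qquad \epsilon_i\overset{\rm iid}{\sim}N(0,\sigma^2),\qquad i\in[n],$$
with noise independent of the design. The labels $z_i\in\{+1,-1\}$ are fixed, and each group $I_b=\{i:z_i=b\}$ has at least $c_0n$ members, where $c_0\in(0,1/2)$. Put
$$\theta=\beta_+-\beta_-,\qquad \Lambda=\|\theta\|_\Sigma=(\theta^\top\Sigma\theta)^{1/2}>0,\qquad r=\sigma/\Lambda .$$

Anonymous (2026, Theorem 1.1) proved that the minimax mis-clustering risk has order $\min(1,r)$, up to an exponentially small remainder, and that exact recovery is possible precisely when $nr\to0$. That theorem requires $p\le\kappa_1n$ for a small unspecified $\kappa_1=\kappa_1(c_0)$. It leaves open both the leading constant and the behavior in larger dimension.

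Both depend on how well each line predicts a new response. Let $p/n\to\delta$. If a group has proportion $\omega>\delta$, its prediction residual has standard deviation about $\sigma(1-\delta/\omega)^{-1/2}$, which changes the constant in the risk. If $\omega<\delta$, that group's line cannot be learned. Its members can still be recognized by their distance from the other line, but this test needs a band of width of order $\sigma\sqrt{\log(1/r)}$, which changes the rate. When neither line can be learned, recovery fails.

### 1.1 Main results

Let $\Theta$ consist of all $(z,\beta_+,\beta_-,\Sigma)$ with $\Sigma\succ0$, $\|\theta\|_\Sigma=\Lambda$ and $\min_b|I_b|\ge c_0n$. With $d_H$ the Hamming distance, write $\bar h(\hat z,z)=n^{-1}\min_\pm d_H(\hat z,\pm z)$. As in Anonymous (2026), define
$$R_H^*=\inf_{\hat z}\sup_\Theta\mathbb E\,\bar h(\hat z,z),\qquad R^*_{\rm ex}=\inf_{\hat z}\sup_\Theta\mathbb P(\hat z\notin\{z,-z\}),$$
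where estimators may be randomized.

For $0<\omega\le1/2$, put $\omega_+=\omega$ and $\omega_-=1-\omega$. Whenever $\omega_b>\delta$, put $s_b=(1-\delta/\omega_b)^{-1/2}$. For $\omega>\delta$, let
$$A(\omega,\delta)=\frac{4\omega s_-}{\pi}\int_0^\infty\sqrt{t(t+\ell)}\,e^{-t}dt,\qquad \ell=\log\frac{\omega_-s_+}{\omega_+s_-}.\tag{1}$$
Define
$$\rho=\begin{cases}\displaystyle r\max_{c_0\le\omega\le1/2}A(\omega,\delta),&0\le\delta<c_0,\\[3mm] \displaystyle 2\delta\sqrt{\frac{1-\delta}{\pi(1-2\delta)}}\;r\sqrt{\log(e+1/r)},&c_0<\delta<1/2,\end{cases}$$
with $\rho=0$ when $r=0$. Our small-noise condition is
$$r>0,\qquad r\to0,\qquad L:=\log(1/r)=o(n).\tag{2}$$
The last requirement excludes only exponentially small $r$.

**Theorem 1.1 (Information-theoretic limits).** *Let $n\to\infty$ and $p/n\to\delta\in[0,\infty]$.*

*(i) If $\delta<1/2$, $\delta\ne c_0$ and (2) holds, then*
$$R_H^*=(1+o(1))\,\rho .$$

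*(ii) If $\delta<1/2$ and $\delta\neq c_0$, then for every sequence $r\ge0$,*
$$R^*_{\rm ex}=1-e^{-n\rho}+o(1).$$

*(iii) If $\delta>1/2$, then $\liminf R_H^*>0$ and $R^*_{\rm ex}\to1$ for every sequence $r\ge0$.*

For $p=o(n)$ we have $\rho=2r/\pi$. The curve $\exp(-2nr/\pi)$ seen in the simulations of Anonymous (2026) is therefore the limiting minimax success probability. For $0<\delta<c_0$ the constant is at least $A(1/2,\delta)=2/(\pi\sqrt{1-2\delta})$, so learning the lines has a strictly positive cost. For $c_0<\delta<1/2$ the exact-recovery criterion becomes $nr\sqrt{\log n}\to0$.

**Theorem 1.2 (Efficient recovery).** *There is an absolute constant $\delta_0>0$ with the following property. Let $c_0\in(0,1/2)$, $\delta<\delta_0$, $\delta\ne c_0$ and $\lambda>1$. There is a polynomial-time estimator, using none of $\sigma,\Lambda,\Sigma$, such that under (2),*
$$\sup_\Theta\mathbb E\,\bar h(\hat z,z)\le(\lambda+o(1))\rho,\qquad \sup_\Theta\mathbb P(\hat z\notin\{z,-z\})\le1-e^{-\lambda n\rho}+o(1).\tag{3}$$
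*If $\delta<c_0$, one may take $\lambda=1$.*

Theorem 1.1 also identifies the exact range of the earlier result.

**Corollary 1.3 (Range of the linear rate).** *The conclusions of Theorem 1.1 of Anonymous (2026) hold for every $\kappa_1<c_0$, with constants depending on $(c_0,\kappa_1)$, and for no $\kappa_1\ge c_0$.*

### 1.2 Related literature

**Mixed regression.** Most guarantees concern the coefficients or the joint distribution (Chen et al., 2014; Kwon et al., 2021; Cao et al., 2027). Tan & Venkataramanan (2023) compute the asymptotic performance of approximate message passing when $p\asymp n$. Zilber & Nadler (2023) extract components one at a time by robust regression, an idea we also use. The closest work is Anonymous (2026), from which we take the formulation. Its algorithm supplies the starting partition in Theorem 1.2. Our Theorem 1.1 does not rely on its results.

**Clustering and label recovery.** For Gaussian location mixtures, Ndaoud (2022) obtains dimension-dependent lower bounds by placing a prior on the center and revealing all labels but one. Xie & Huo (2027) find the minimax exact-recovery probability in the critical window of a location model, using a leave-one-out rule and a Poisson limit. Theorem 1.1(ii) is a regression counterpart of their result. In their model, learning the centers multiplies the expected error count by a constant. Here it can also change the rate. Leave-one-out classification followed by alignment of the fits appears in Gao et al. (2017).

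**Robust regression and Gaussian approximation.** Our fit combines $\ell_1$ decoding (Candès & Tao, 2005), selection by a residual quantile (Rousseeuw, 1984) and Huber's (1964) loss. The lower bound uses the correspondence between flat priors and error contrasts (Harville, 1974). The Poisson approximation is in the spirit of Berman (1964).

Sections 2–5 present the bounds, the algorithm, its analysis and its initialization. The proofs are in Appendices A–D.

## 2 Information-theoretic limits

**Proposition 2.1 (Upper bounds).** *If $\delta<1/2$, $\delta\neq c_0$ and (2) holds, then $R^*_H\le(1+o(1))\rho$ and $R^*_{\rm ex}\le1-e^{-n\rho}+o(1)$.*

A matching lower bound cannot reveal the coefficients, since their uncertainty determines $\rho$. A Gaussian prior on them, with $\Sigma$ fixed, would violate $\|\theta\|_\Sigma=\Lambda$. We therefore let the covariance move with the coefficients. Scale so that $\Lambda=1$. For $\mu_\pm\in\mathbb R^{p-1}$ and $(g_i,w_i)\sim N(0,I_p)$, with $g_i$ scalar, set
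$$x_i=\big(g_i-w_i^\top(\mu_+-\mu_-),\;w_i\big),\qquad\beta_+=(1,\mu_+),\qquad\beta_-=(0,\mu_-).\tag{4}$$
Then $x_i^\top\theta=g_i$, so the constraint holds for every $\mu=(\mu_+,\mu_-)$.

**Proposition 2.2 (Lower bounds).** *Under the conditions of Proposition 2.1, $R^*_H\ge(1-o(1))\rho$ and $R^*_{\rm ex}\ge1-e^{-n\rho}-o(1)$. If $1/2<\delta<1$ and $\sigma=0$, then $\liminf R_H^*>0$ and $R^*_{\rm ex}\to1$.*

*Remark 2.3.* Under a flat prior on $\mu$, deciding one label from the data and the other labels is a test between two explicit bivariate Gaussian laws. Appendix B bounds its error from below and shows that the $n$ tests fail almost independently.

## 3 Recovery algorithm

Let $\varphi_s$ denote the $N(0,s^2)$ density, and fix a small $\eta>0$.

**Algorithm 3.1 (Leave-one-out recovery).** For each $i$, perform steps (i)–(iii) on the other $N=n-1$ observations, and then step (iv). The input is a list of subsets, each of size at least $N/2$, built from those $N$ observations alone.

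(i) **One rough line.** Fit least absolute deviations on each listed subset. Among these fits, let $\gamma$ minimize the $h$-th smallest of all $N$ absolute residuals, where $h=\lceil(N+2p)/4\rceil$. Call the minimum $m$.

(ii) **Rough partition.** Let $T$ be the root mean square residual of pooled least squares, and put $\hat L=\log(e+T/m)$. Let $J_1=\{j:|y_j-x_j^\top\gamma|\le\sqrt{mT}\}$, and let $J_2$ be its complement. Call the fit *two-line* if $|J_2|>p+\eta N$, and *one-line* otherwise.

(iii) **Huber refit.** Let $\kappa=m\hat L^{1/8}$ and $\psi(t)=\max(-\kappa,\min(t,\kappa))$. Obtain $\hat\beta_1$ by regression on $J_1$ with the loss whose derivative is $\psi$. In a two-line fit, obtain $\hat\beta_2$ from $J_2$ in the same way. For each fitted line put $\hat s_k=(1-p/|J_k|)^{-1/2}$, and set
$$\hat\sigma^2=\frac1{|J_1|-p}\sum_{j\in J_1}\psi(y_j-x_j^\top\hat\beta_1)^2.$$

(iv) **Classification.** In a two-line fit, assign $i$ to the part $J_k$ maximizing $|J_k|\varphi_{\hat\sigma\hat s_k}(y_i-x_i^\top\hat\beta_k)$. In a one-line fit, assign $i$ to $J_1$ exactly when
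$$|y_i-x_i^\top\hat\beta_1|\le(1+\eta)\hat\sigma\hat s_1\sqrt{2\hat L}.$$

Finally, label the two parts of each fit so that they agree best, on common indices, with those of the first fit. Return the resulting labels of the left-out observations. If a step is undefined, the output is arbitrary.

## 4 Oracle accuracy and membership recovery

Assume (2) and $\delta<1/2$, and fix $0<\eta<\zeta\le(1-2\delta)/16$. Call an event *negligible* if its probability is $O((r/n)^2)$. A list is *$\alpha$-pure* if, outside a negligible event, it contains a set $J$ with $|J\setminus I_b|\le\alpha n$ for some $b$. These bounds, and those below, are uniform over $\Theta$ and the left-out index.

Within one fit, let $\beta_b^\circ$ be the least-squares estimate on the true group $b$, subject to $(\beta-\beta_b)^\top\Sigma\theta=0$.

**Theorem 4.1 (Oracle accuracy).** *There is $\alpha=\alpha(\zeta)\in(0,\zeta]$ such that the following holds for every $\alpha$-pure list. Outside a negligible event, $J_1$ and $J_2$ can be matched with the true groups so that:*

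*(i) each part differs from its group in $o(n)$ indices, and the group matched with $J_1$ has at least $p+2\zeta n$ members;*

*(ii) $\hat\sigma=(1+o(1))\sigma$ and $\hat L=(1+o(1))L$;*

*(iii) each fitted coefficient is within $o(\sigma)$, in $\|\cdot\|_\Sigma$, of the corresponding $\beta_b^\circ$.*

**Corollary 4.2 (Membership recovery).** *With $\alpha(\zeta)$-pure lists, Algorithm 3.1 satisfies (3) with $\lambda=1$ if $\delta+\eta<c_0$. If $c_0<\delta<1/2$, it satisfies (3) with $\lambda=1+C\eta$, where $C$ depends only on $\delta$.*

*Remark 4.3.* When $p\asymp n$, one outlier of size $\sigma\sqrt n$ can move a least-squares fit by order $\sigma$, which would change the constant. The bounded score $\psi$ prevents this.

## 5 Initialization

The list of all subsets of size at least $N/2$ contains the larger true group, so it is always pure. This suffices for Proposition 2.1. For small $\delta$, two subsets are enough.

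**Proposition 5.1.** *Let $\alpha=\alpha(1/32)$. There is an absolute constant $\delta_0\in(0,1/4]$ such that, for $\delta<\delta_0$ and under (2), the following two sets form an $\alpha$-pure list: the whole sample, and the larger class returned by Algorithm 3.1 of Anonymous (2026) with iteration count $K=n$.*

With this list, our procedure consists of $n$ runs of that algorithm and $O(n)$ linear or convex quadratic programs.

## 6 Discussion

The smallest permitted group sets the dimension at which the linear rate ends. The balanced case sets the dimension at which recovery ends. Between these two thresholds, memberships are recoverable even when one group has fewer observations than covariates.

We do not determine the risk at $\delta=c_0$ or $\delta=1/2$, or its exact value at fixed $r>0$. The lower bound uses the fact that $\Sigma$ ranges over all covariances in $\Theta$. Polynomial-time attainment for $\delta_0\le\delta<1/2$ also remains open. By Corollary 4.2, it would follow from any efficient method that misclassifies a sufficiently small constant fraction of the labels with exponentially small failure probability.

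## A Notation and auxiliary results

### A.1 Notation

Scale so that $\Lambda=1$ and $\sigma=r$. An invertible linear change of covariates gives $u_i=(g_i,w_i)\sim N(0,I_p)$, with $g_i=x_i^\top\theta$ and $w_i\in\mathbb R^d$, where $d=p-1$. In these coordinates $\|\cdot\|_\Sigma$ is the Euclidean norm. The design matrix is $U=[g,W]$, and $S_b=\sum_{j\in I_b}w_jw_j^\top$. A subscript $J$ restricts to the rows in $J$, and $-J$ omits them. Constants $c,C>0$ may change from line to line and do not depend on $n$ or $r$.

Write $V\approx V'$ if $(1-o(1))V'\preceq V\preceq(1+o(1))V'$. This relation is preserved by sums, inverses and congruences.

The vector $e_i=(y_i-x_i^\top\beta_+,\ y_i-x_i^\top\beta_-)$ equals $(\epsilon_i,\epsilon_i+g_i)$ if $z_i=+$, and $(\epsilon_i-g_i,\epsilon_i)$ if $z_i=-$. It is independent of $w_i$ and has law $N(0,\Gamma_{z_i})$. Its two coordinates have correlation $O(r)$, so as $r\to0$,
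$$\Gamma_+\approx\operatorname{diag}(r^2,1),\qquad\Gamma_-\approx\operatorname{diag}(1,r^2).\tag{5}$$

We use the standard exponential tail bounds for chi-square variables, Gaussian singular values and Lipschitz functions of Gaussian vectors. We also use Hotelling's identity. If $S$ is the Gram matrix of $k\ge d$ standard Gaussian vectors in $\mathbb R^d$, and $w$ is an independent one, then $w^\top S^{-1}w$ is distributed as a ratio $\chi^2_d/\chi^2_{k-d+1}$ of independent variables.

**Fact A.1.** *Both minimax risks are nondecreasing in $\sigma$ and in $p$.*

*Proof.* An estimator may add independent Gaussian noise to the responses, or append independent Gaussian covariates with zero coefficients. ∎

For $\delta<\omega\le1/2$, define $D_+=\operatorname{diag}(r^2s_+^2,1)$, $D_-=\operatorname{diag}(1,r^2s_-^2)$, and
$$E_b=\{v\in\mathbb R^2:\omega_b\varphi_{s_b}(v_b)<\omega_{-b}\varphi_{s_{-b}}(v_{-b})\},\qquad a_b=\frac1{\sqrt{2\pi}}\int_{E_b}\varphi_{s_b}(v_b)\,dv.$$

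**Fact A.2.** *Let $r\to0$, let $\xi\sim N(0,V)$ with $V\approx D_b$, and let $f$ be the density of $\xi/r$. Then $f(v)/r\to\varphi_{s_b}(v_b)/\sqrt{2\pi}$ locally uniformly, and $f(v)/r\le Ce^{-cv_b^2}$. Moreover,*
$$\mathbb P(\xi\in rE_b)=(a_b+o(1))r,\qquad\omega_+a_++\omega_-a_-=A(\omega,\delta).$$

*Proof.* The claims about $f$ follow from the Gaussian density formula. The envelope is integrable on every set $\{|v_{-b}|\le C(1+|v_b|)\}$, and one such set contains $E_b$. Dominated convergence gives the probability. Next,
$$\omega_+a_++\omega_-a_-=\frac1{\sqrt{2\pi}}\int\min\{\omega_+\varphi_{s_+}(v_+),\,\omega_-\varphi_{s_-}(v_-)\}\,dv.\tag{6}$$
The integrand exceeds $\omega e^{-t}/(s_+\sqrt{2\pi})$ on a rectangle of area $8s_+s_-\sqrt{t(t+\ell)}$. Integrating over the levels gives (1). ∎

At $\delta=0$, the right side of (6) is concave in $\omega\in(0,1)$ and symmetric about $1/2$. Its maximum is therefore $A(1/2,0)=2/\pi$.

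### A.2 Leave-one-out residuals

Fix a nonempty $\mathcal B\subseteq\{+,-\}$, and restrict $e_i$ and $\Gamma_\pm$ to the coordinates in $\mathcal B$. Let $Z_i=I_{|\mathcal B|}\otimes w_i^\top$. Define the generalized least-squares quantities
$$H_{-J}=\sum_{j\notin J}Z_j^\top\Gamma_{z_j}^{-1}Z_j,\qquad\hat\mu_{-J}=H_{-J}^{-1}\sum_{j\notin J}Z_j^\top\Gamma_{z_j}^{-1}e_j,$$
$$\xi_i=e_i-Z_i\hat\mu_{-i},\qquad K_i=Z_iH_{-i}^{-1}Z_i^\top.$$
Given $W$, the $\xi_i$ are jointly Gaussian, and $\xi_i\sim N(0,\Gamma_{z_i}+K_i)$.

**Lemma A.3.** *Let $0<r\to0$, $\delta<1$ and $|I_b|/n\to\omega_b>0$, with $\omega_b\ne\delta$ for $b\in\mathcal B$. On an event determined by $W$, of probability tending to one, the following hold.*

*(i) Uniformly in $i$, $K_i\approx\operatorname{diag}(k_{ib})_{b\in\mathcal B}$. Here $k_{ib}=r^2(s_b^2-1+o(1))$ if $\omega_b>\delta$, and $c\le k_{ib}\le C$ if $\omega_b<\delta$.*

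*(ii) Let $F_i$ be Borel sets and $q_i=\mathbb P(\xi_i\in F_i\mid W)$. If $\max_iq_i\to0$, then*
$$\mathbb P(\xi_i\notin F_i\text{ for all }i\mid W)=e^{-\sum_iq_i}+o(1).$$

*Proof.* Let $i\in J$ and $|J|\le2$. By (5), $H_{-J}\approx\bigoplus_{b\in\mathcal B}G_b$, where $G_b=r^{-2}S_{b,-J}+S_{-b,-J}$. Hence
$$Z_iH_{-J}^{-1}Z_i^\top\approx\operatorname{diag}(w_i^\top G_b^{-1}w_i).$$

If $\omega_b>\delta$, then $S_{b,-J}\succeq cnI$ and $S_{-b,-J}\preceq CnI$. Thus $G_b\approx r^{-2}S_{b,-J}$. Hotelling's identity gives the claim, since $\delta/(\omega_b-\delta)=s_b^2-1$.

If $\omega_b<\delta$, then $G_b\succeq W_{-J}^\top W_{-J}\succeq cnI$, which gives the upper bound. Let $v$ be the projection of $w_i$ on $\ker S_{b,-J}$. This space is independent of $w_i$ and has dimension at least $cn$. By Cauchy–Schwarz,
$$w_i^\top G_b^{-1}w_i\ge\frac{(w_i^\top v)^2}{v^\top G_bv}\ge\frac{\|v\|^2}{Cn}\ge c.$$
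At any fixed tolerance these estimates fail with exponentially small probability, so they hold for all $(i,J)$ simultaneously. This proves (i).

For (ii), put $t_b=r$ if $\omega_b>\delta$, and $t_b=1$ otherwise. Take $J=\{i,j\}$ and $\xi'_k=e_k-Z_k\hat\mu_{-J}$ for $k\in J$. Denote their covariance blocks given $W$ by $V_{kl}$. By (5) and the preceding bounds, $V_{ii},V_{jj}\succeq c\operatorname{diag}(t_b^2)$.

The $(a,b)$ block of $H_{-J}^{-1}$ has norm at most $Ct_at_b/n$. Conditionally on all rows except $w_i$, the $(a,b)$ entry of $V_{ij}=Z_iH_{-J}^{-1}Z_j^\top$ is therefore centered Gaussian with standard deviation at most $Ct_at_b/\sqrt n$, outside an exponentially unlikely event. With probability tending to one, all these entries are at most $t_at_bn^{-1/3}$ in absolute value.

The least-squares updating formula gives $\xi_i=\xi_i'-V_{ij}V_{jj}^{-1}\xi_j'$, and symmetrically for $j$. Once each $\xi_i$ is standardized to have identity covariance, all cross-covariances are thus $O(n^{-1/3})$.

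Remove from $F_i$ the points of standardized norm above $\log n$. This costs total probability $o(1)$. On the remaining sets, the joint density of any fixed number of the vectors is $1+O(n^{-1/3}\log^2n)$ times the product of their marginal densities. If $\sum_i q_i\to\nu<\infty$, the $k$-th factorial moment of $\sum_i\mathbf 1(\xi_i\in F_i)$ therefore tends to $\nu^k$, and the count converges to Poisson$(\nu)$. If $\sum_i q_i\to\infty$, apply this to subfamilies with arbitrarily large finite $\nu$. Passing to subsequences proves (ii). ∎

### A.3 Uniform Gaussian-design bounds

**Lemma A.4.** *Fix $\zeta>0$ and let $p\le n$. There are $c,C>0$, depending only on $\zeta$, such that the following hold with probability at least $1-Ce^{-cn}$. We have $\|U\|_{\rm op}\le C\sqrt n$ and $\|\epsilon\|\le Cr\sqrt n$, and for every $J$ with $|J|\ge p+\zeta n$:*

*(i) $\|U_Jv\|\ge c\sqrt n\|v\|$ and $\|U_Jv\|_1\ge cn\|v\|$ for all $v$;*

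*(ii) $\operatorname{dist}(y_J,\operatorname{col}U_J)\ge cr\sqrt n$;*

*(iii) $\operatorname{dist}(y_J,\operatorname{col}U_J)\ge(c-Cr)\sqrt n$ if $|J\cap I_b|\ge\zeta n$ for both $b$.*

*Proof.* A $(k+q)\times k$ standard Gaussian matrix $G$, with $k\ge2$ and $q\ge4$, satisfies
$$\mathbb P\Big(s_{\min}(G)\le\frac{q+1}{et\sqrt{k+q}}\Big)\le t^{-q},\qquad t\ge1$$
(Halko et al., 2011, Proposition 10.4). So for large $n$ and $c=c(\zeta)$ small enough,
$$\mathbb P(s_{\min}(G)\le c\sqrt n)\le4^{-n}\quad\text{whenever }k+q\le n,\ q\ge\zeta n/3.\tag{7}$$
The case $k=1$ follows by appending a column. This bound survives a union over all subsets of $[n]$.

(i) By (7), the Euclidean bound holds for all $|J|\ge p+\zeta n/2$. Now let $|J|\ge p+\zeta n$, and delete the $\lfloor\zeta n/2\rfloor$ coordinates of $U_Jv$ that are largest in absolute value. Each remaining coordinate has absolute value at most $2\|U_Jv\|_1/(\zeta n)$. Hence $c^2n\|v\|^2\le2\|U_Jv\|_1^2/(\zeta n)$.

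(ii) Given $U$, the squared distance is $r^2$ times a noncentral $\chi^2_{|J|-p}$ variable. It stochastically dominates the central one, to which (7) applies with $k=1$.

(iii) Let $f=(g_j\mathbf 1(z_j=+))_{j\in J}$. Then $y_J=f+\epsilon_J$ modulo $\operatorname{col}U_J$. It suffices to show that $D=\|f-ag_J-W_Jv\|\ge c\sqrt n$ for all $a,v$. Project on the orthogonal complement of $\operatorname{span}(f,g_J)$, which is independent of $W$. Then (7) gives $c\sqrt n\|v\|\le D$, so $\|f-ag_J\|\le CD$. On the other hand, (7) with $k=1$ gives
$$\|f-ag_J\|^2=(1-a)^2\|g_{J\cap I_+}\|^2+a^2\|g_{J\cap I_-}\|^2\ge cn.\qquad∎$$

## B Information-theoretic lower bounds

This appendix proves Proposition 2.2.

### B.1 Reduction to single-label tests

Use the family (4). Draw the labels independently with $\mathbb P(z_i=+)=\omega\in(c_0,1/2]$. They violate the balance condition with probability at most $Ce^{-cn}$.

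The data are equivalent to $W$ together with
$$Y_i=(y_i-x_{i1},\,y_i)=Z_i\mu+e_i,\qquad\mathcal B=\{+,-\}.$$
Stack these equations as $Y=Z\mu+e$. Given $W$, observing $Y$ is equivalent to observing both $e$ modulo $\operatorname{col}Z$ and $\mu+Z^\dagger e$, where $Z^\dagger$ is the pseudoinverse.

Take $\mu\sim N(0,t^2I)$ and let $t\to\infty$ with $n$ fixed. Replacing $\mu+Z^\dagger e$ by $\mu$ changes its joint law with $(W,z,e)$ by at most $\mathbb E\min(1,\|Z^\dagger e\|/t)\to0$ in total variation. Since $\mu$ is independent of $(W,z,e)$, it then carries no information. Up to $Ce^{-cn}$, each minimax risk is therefore at least the Bayes risk based on the *reduced data* $(W,\ e\bmod\operatorname{col}Z)$.

Let $r>0$. Given $W$ and $z_{-i}$, the reduced data are equivalent to $e-Z\hat\mu_{-i}$. Its $i$-th block is $\xi_i$. The other blocks are generalized least-squares residuals. They are independent of $(\hat\mu_{-i},e_i)$, and their law does not involve $z_i$. Consequently,
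$$\mathbb P(z_i=b\mid\text{reduced data},z_{-i})\ \propto\ \omega_bf_{ib}(\xi_i),$$
where $f_{ib}$ is the $N(0,\Gamma_b+K_i)$ density. Let $\mathcal G_i$ be the event that this posterior strictly favors the wrong label.

**Lemma B.1.** *In the reduced experiment, every estimator satisfies*
$$\mathbb E\,\bar h(\hat z,z)\ge\frac{1-o(1)}n\sum_i\mathbb P(\mathcal G_i),\qquad\mathbb P(\hat z\notin\{z,-z\})\ge\mathbb P\Big(\bigcup_{i\ge2}\mathcal G_i\Big).$$

*Proof.* Let $Q=\sum_j\hat z_jz_j$, draw $t$ uniformly from $[-\sqrt n,\sqrt n]$, and set
$$z_i'=\hat z_i\operatorname{sgn}(Q-\hat z_iz_i-t).$$
This is a function of the estimator, $t$ and $z_{-i}$, so $\mathbb P(z_i'\ne z_i)\ge\mathbb P(\mathcal G_i)$.

If $|Q|>\sqrt n+1$, then $d_H(z',z)=n\bar h$. Otherwise $n\bar h\ge n/2-\sqrt n$. In that case $z'=\pm\hat z$ except with $t$-probability at most $n^{-1/2}$, so $\mathbb E_td_H(z',z)\le n/2+2\sqrt n$. In both cases $\mathbb E_td_H(z',z)\le(1+O(n^{-1/2}))n\bar h$. This proves the first bound.

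For the second, reveal $z_1$. Recovery up to sign then gives recovery of $z$, for which the posterior mode is optimal. On $\mathcal G_i$ with $i\ge2$, flipping $z_i$ strictly increases the posterior, so $z$ is not a mode. ∎

### B.2 The three regimes

We apply Lemma A.3 conditionally on $z$ and work on its event. In each regime we choose sets $F_\pm$ such that $\xi_i\in F_{z_i}$ implies $\mathcal G_i$ for large $n$. Put $q_i=\mathbb P(\xi_i\in F_{z_i}\mid W,z)$. By Lemma B.1, a lower bound on $\sum_iq_i$ bounds the Hamming risk from below. If also $\max_i q_i\to0$, Lemma A.3(ii) bounds the exact-recovery risk from below. Under (2), the correction $Ce^{-cn}$ is $o(\rho)$.

**Case $\delta<c_0$.** Here $\Gamma_b+K_i\approx D_b$. Take $F_b=r\mathcal K_b$, with $\mathcal K_b$ a compact subset of the open set $E_b$. The locally uniform convergence in Fact A.2 gives the required implication, together with
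$$\frac{q_i}{r}=\frac1{\sqrt{2\pi}}\int_{\mathcal K_b}\varphi_{s_b}(v_b)\,dv+o(1)\qquad(z_i=b).$$
As the $\mathcal K_b$ exhaust the $E_b$, the limit of $\sum_iq_i/(nr)$ increases to $A(\omega,\delta)$. Take the supremum over $\omega\in(c_0,1/2]$ and use the continuity of $A$. Both bounds follow.

**Case $c_0<\delta<1/2$.** Choose $\omega\in(c_0,\delta)$. Then
$$\Gamma_++K_i\approx\operatorname{diag}(k_{i+},1),\qquad\Gamma_-+K_i\approx\operatorname{diag}(1+k_{i+},r^2s_-^2),\qquad c\le k_{i+}\le C.$$
Fix $M>0$ and $a\in(0,1)$. Put $\tau=ars_-\sqrt{2L}$, $F_+=[-M,M]\times[-\tau,\tau]$ and $F_-=\varnothing$. On $F_+$ we have $f_{i+}\le C$, whereas $f_{i-}\ge c_Mr^{-1+a^2+o(1)}\to\infty$. The implication therefore holds. For $z_i=+$,
$$q_i=(1+o(1))\,\mathbb P\big(|N(0,k_{i+})|\le M\big)\frac{2\tau}{\sqrt{2\pi}}.$$
As $M\to\infty$ and $a\uparrow1$, the resulting lower bound on $\sum_iq_i/(nr\sqrt L)$ tends to $2\omega s_-/\sqrt\pi$. As $\omega\uparrow\delta$, this tends to the constant in $\rho$.

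**Case $1/2<\delta<1$.** Choose $\omega=1/2$, and first let $r$ be any positive sequence tending to zero. Now
$$\Gamma_++K_i\approx\operatorname{diag}(k_{i+},1+k_{i-}),\qquad\Gamma_-+K_i\approx\operatorname{diag}(1+k_{i+},k_{i-}),\qquad c\le k_{i\pm}\le C.$$
For a large fixed $M$, we have $f_{i-}>f_{i+}$ on the unit disc about $(M,0)$, and $f_{i+}>f_{i-}$ on the unit disc about $(0,M)$. Taking these discs as $F_+$ and $F_-$ gives $q_i\ge c$, so the Bayes Hamming risk stays bounded away from zero. Shrinking their radii to $n^{-1/4}$ gives $q_i\asymp n^{-1/2}$, so the Bayes exact-recovery risk tends to one.

It remains to pass to $r=0$. Given $(W,z)$, the reduced data are Gaussian with covariance continuous in $r$. At $r=0$ they consist of the projections of the independent vectors $-g\mathbf 1_{I_-}$ and $g\mathbf 1_{I_+}$ on $(\operatorname{col}W)^\perp$. Their covariance is nonsingular unless a nonzero vector in $(\operatorname{col}W)^\perp$ is supported on one group. Almost surely there is no such vector when $|I_\pm|\le d$, and this event has probability tending to one. On it, the conditional law is continuous in total variation at $r=0$. We may therefore choose $r_n>0$ so small that the reduced experiments at $r_n$ and at $0$ differ by $o(1)$ in total variation. ∎

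## C Proofs for oracle accuracy and membership recovery

Under (2), an event of probability $Ce^{-cn}$ is negligible. Suppose a bound fails with exponentially small probability at every fixed tolerance. By letting the tolerance decrease slowly, we obtain the bound with a deterministic $o(1)$ tolerance outside a negligible event. All estimates below hold in this sense.

### C.1 Proof of Theorem 4.1

All sets and matrices refer to the $N$ retained observations. We work on the event of Lemma A.4, applied with finitely many fixed values of its parameter.

**Step 1. One line to accuracy $O(r)$.** Both $h-p$ and $N/2-h$ are at least $(4\zeta-o(1))n$. Let $J$ be a listed set with $|J\setminus I_b|\le\alpha n$, where $\alpha\le\zeta$. Then $|J\cap I_b|\ge h+2\zeta n$. Write the fit on $J$ as $\beta_b+v$. Comparing its objective with that of $\beta_b$ gives
$$0\ge\|U_{J\cap I_b}v\|_1-2\|\epsilon\|_1-\|U_{J\setminus I_b}v\|_1\ge(c-C\sqrt\alpha)n\|v\|-Crn.$$
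The constants depend only on $\zeta$. Choose $\alpha$ so that $C\sqrt\alpha\le c/2$. Then $\|v\|\le Cr$, and the residuals on $I_b$ have squared norm at most $Cr^2n$. By Markov's inequality, at least $h$ of them are at most $Cr$ in absolute value. Thus $m\le Cr$.

Now let $J$ index the $h$ smallest absolute residuals of the selected fit $\gamma$. Their norm is at most $m\sqrt n$. Lemma A.4(ii) gives $m\ge cr$. By Lemma A.4(iii), one group contributes fewer than $\zeta n$ points to $J$. The other, which we now call $b$, contributes at least $p+2\zeta n$. Applying Lemma A.4(i) to $J\cap I_b$ gives $\|\gamma-\beta_b\|\le Cr$.

**Step 2. The partition.** We have $T\le(\|g\|+\|\epsilon\|)/\sqrt N\le C$. Lemma A.4(iii), with parameter $\min(\zeta,c_0/2)$, gives $T\ge c$. Hence
$$\hat L=L+O(1),\qquad\sqrt{mT}\asymp\sqrt r,\qquad\kappa\asymp rL^{1/8}.$$
An index $j\in J_1\triangle I_b$ satisfies either $|\epsilon_j-u_j^\top(\gamma-\beta_b)|>c\sqrt r$ or $|g_j|\le C\sqrt r$. At most $Cnr$ indices satisfy the first condition. The number satisfying the second exceeds $n/\sqrt L$ with probability at most $(C\sqrt{rL})^{n/\sqrt L}\le e^{-n}$. Therefore
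$$|J_1\triangle I_b|=|J_2\triangle I_{-b}|\le2n/\sqrt L.\tag{8}$$
This proves (i).

**Step 3. The refit.** Let $J$ be a part on which a line is fitted, and now let $b$ denote its group. Then $|I_b|\ge p+\eta n/2$, and
$$\beta_b^\circ=\beta_b+(0,\mu_b^\circ),\qquad\mu_b^\circ=S_b^{-1}W_{I_b}^\top\epsilon_{I_b}.$$
Put $t_j=y_j-u_j^\top\beta_b^\circ$ for all $j$. The vector $t_{I_b}$ is the projection of $\epsilon_{I_b}$ on $(\operatorname{col}W_{I_b})^\perp$, and it is independent of $g$. Thus
$$\|t_{I_b}\|^2=(1+o(1))r^2(|I_b|-p),\qquad\|U_{I_b}^\top t_{I_b}\|=|g_{I_b}^\top t_{I_b}|=o(rn).\tag{9}$$

Let $\kappa_0=crL^{1/8}$ be a deterministic lower bound on $\kappa$. Given $W$, the norm of $((|t_j|-\kappa_0)_+)_{j\in I_b}$ is a 1-Lipschitz function of $\epsilon$. Its mean is $o(r\sqrt n)$, since each of these $t_j$ is centered Gaussian with variance at most $r^2$. Gaussian concentration and (8) give
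$$\|\psi(t)\mathbf 1_J-t\mathbf 1_{I_b}\|\le\kappa|J\triangle I_b|^{1/2}+o(r\sqrt n)=o(r\sqrt n).\tag{10}$$

Let $\Phi(v)$ be the Huber objective on $J$ at $\beta_b^\circ+v$. By (9) and (10), $\|\nabla\Phi(0)\|=o(rn)$. For any $\|v\|\le r$, all but $2n/\sqrt L+Cnr^2/\kappa^2=o(n)$ indices of $I_b$ lie in $J$ and satisfy $|t_j|,|u_j^\top v|\le\kappa/2$. The loss is quadratic along the segment from $0$ to $v$ at these indices, and convex at the others. Lemma A.4(i), with parameter $\eta/4$, yields
$$\Phi(v)-\Phi(0)\ge cn\|v\|^2-o(rn)\|v\|,\qquad\|v\|\le r.$$
By convexity, every minimizer has norm $o(r)$, which proves (iii). Since $\psi$ is 1-Lipschitz, (9) and (10) then give $\hat\sigma=(1+o(1))r$. This completes (ii). ∎

### C.2 Proof of Corollary 4.2

By passing to subsequences and renaming the groups, it suffices to consider parameter sequences along which $|I_+|/n\to\omega\in[c_0,1/2]$ and $n\rho$ converges in $[0,\infty]$.

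Theorem 4.1 holds for all $n$ fits outside an event of probability $o(r)$. All the partitions then have $o(n)$ errors, so the alignment step gives them a common orientation. It therefore suffices to count errors under the matchings of Theorem 4.1. Index the fitted lines by their groups, and let $\mathcal E_i$ be the event that observation $i$ is misassigned.

**Comparison with the Gaussian residuals.** In a two-line fit, both proportions are at least $\delta+\eta$, and we take $\mathcal B=\{+,-\}$. In a one-line fit, Theorem 4.1(i) and $\eta<\zeta$ show that $J_1$ matches $I_-$ and that $\omega\le\delta+\eta$. In that case we take $\mathcal B=\{-\}$.

Given $W$, we have $\mu_b^\circ\sim N(0,r^2S_{b,-i}^{-1})$. Hotelling's identity gives $\|\mu_b^\circ\|^2=r^2(s_b^2-1+o(1))$ for $b\in\mathcal B$.

The vector $\mu^\circ=(\mu_b^\circ)_{b\in\mathcal B}$ is the error of a linear unbiased estimator in the regression $Y_j=Z_j\mu+e_j$, $j\ne i$. The error of generalized least squares is $\hat\mu_{-i}$. By the Gauss–Markov identity and the proof of Lemma A.3(i),
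$$\operatorname{Cov}(\mu^\circ-\hat\mu_{-i}\mid W)=\bigoplus_{b\in\mathcal B}r^2S_{b,-i}^{-1}-H_{-i}^{-1}\preceq o(r^2/n)I.$$
Hence $\|\mu^\circ-\hat\mu_{-i}\|=o(r)$.

Condition on the observations other than $i$, outside the negligible events above, and write $\mathbb P_i$ for the conditional law. Put $\hat\xi_i=(y_i-x_i^\top\hat\beta_b)_{b\in\mathcal B}$. The pair $(\hat\xi_i,\xi_i)$ is centered Gaussian. By Theorem 4.1(iii), the coordinates of both vectors are within $o(r)$, in $L^2(\mathbb P_i)$, of the corresponding coordinates of $e_i-Z_i\mu^\circ$. Thus
$$\operatorname{Cov}_i(\hat\xi_i)\approx D_{z_i},\qquad\mathbb E_i\|\hat\xi_i-\xi_i\|^2=o(r^2).$$
For $\mathcal B=\{-\}$, this is read with $D_+=1$ and $D_-=r^2s_-^2$. Gaussian conditioning now gives
$$\xi_i-x\text{ has mean and standard deviation }o(r)\text{ given }\hat\xi_i=x,\quad\text{uniformly for }x^\top D_{z_i}^{-1}x\le C.\tag{11}$$

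**Two-line fits.** Let $b=z_i$. Up to a null set, $\mathcal E_i=\{\hat\xi_i/r\in\hat E_b\}$, where $\hat E_b$ is defined like $E_b$ with estimated proportions and scales. These estimates converge to $(\omega_\pm,s_\pm)$. So $\mathbf 1_{\hat E_b}\to\mathbf 1_{E_b}$ almost everywhere, and all the $\hat E_b$ lie in one set $\{|v_{-b}|\le C(1+|v_b|)\}$.

For each $v$ in the open set $E_b$, (11) gives $\mathbb P_i(\xi_i\notin rE_b\mid\hat\xi_i=rv)\to0$. Fact A.2 and dominated convergence yield
$$\mathbb P_i(\mathcal E_i)=(a_b+o(1))r,\qquad\mathbb P_i(\mathcal E_i,\ \xi_i\notin rE_b)=o(r).\tag{12}$$

**One-line fits.** The threshold in step (iv) is $(1+o(1))\tau$, where $\tau=(1+\eta)rs_-\sqrt{2L}$. If $z_i=-$, then
$$\mathbb P_i(\mathcal E_i)\le2e^{-(1+\eta)^2(1-o(1))L}=o(r).$$
If $z_i=+$, then $\hat\xi_i$ has variance $1+o(1)$. Since $r=o(\tau)$, (11) gives
$$\mathbb P_i(\mathcal E_i)=(1+o(1))\frac{2\tau}{\sqrt{2\pi}},\qquad\mathbb P_i(\mathcal E_i,\ |\xi_i|>\tau)=o(\tau).\tag{13}$$
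Estimates (12) and (13) hold along every sequence of admissible conditionings, and hence uniformly.

**Completion.** We choose sets $F_\pm$ in each case.

If $\delta+\eta<c_0$, every fit is two-line. Take $F_b=rE_b$. By (12), the average error probability is $(A(\omega,\delta)+o(1))r\le(1+o(1))\rho$.

If $c_0<\delta<1/2$, two-line fits contribute $O(r)=o(\rho)$ per observation. When $\omega>\delta+\eta$ there are no other fits, and we take $F_\pm=\varnothing$. Otherwise take $\mathcal B=\{-\}$, $F_+=[-\tau,\tau]$ and $F_-=\varnothing$. By (13), the average error probability is at most
$$(1+\eta)\frac{2\omega s_-}{\sqrt\pi}\,r\sqrt L+o(\rho)\le(1+C\eta+o(1))\rho,$$
because $\omega s_-$ is increasing in $\omega$ and $\omega\le\delta+\eta$. This proves the Hamming bound in (3).

For exact recovery, there is nothing to prove if $n\rho\to\infty$. Otherwise, the estimates above give
$$\mathbb P(\hat z\notin\{z,-z\})\le\mathbb P(\xi_i\in F_{z_i}\text{ for some }i)+o(n\rho)+o(1).$$
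Let $q_i=\mathbb P(\xi_i\in F_{z_i}\mid W)$. By Lemma A.3(i) and Fact A.2, $q_i=(a_{z_i}+o(1))r$ for the sets $rE_b$, and $q_i=(1+o(1))2\tau/\sqrt{2\pi}$ for the interval. Hence $\max_i q_i\to0$ and $\sum_iq_i\le(\lambda+o(1))n\rho$. Lemma A.3(ii) completes the proof. ∎

## D Initialization and completion of the main results

*Proof of Proposition 5.1.* We use Theorem 1.2 of Anonymous (2026) with balance constant $\alpha$. It provides $C_2,\kappa_2>0$, depending only on $\alpha$, with the following property. Suppose both groups have at least $\alpha N$ members, $r>0$, $K\ge\lceil5\log(1/r)\rceil$, $t\ge1$ and $p+t+\log(eN)\le\kappa_2N$. Then, with probability at least $1-C_2e^{-t}$, the output of that paper's algorithm has mis-clustering error at most
$$C_2\Big(r+\sqrt{rt/N}+\frac{t/N}{\log(e+t/(Nr))}\Big).$$

Set $\delta_0=\min(1/4,\kappa_2/2)$ and $t=\kappa_2N/4$. Under (2), the choice $K=n$ is permitted for large $n$, and the displayed error is $o(1)$. Outside a negligible event, the larger output class then has only $o(n)$ members outside one true group. If instead one group has fewer than $\alpha N$ members, the whole sample is sufficiently pure. Since $\alpha$ is absolute, so is $\delta_0$. ∎

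*Proof of Theorem 1.2.* Combine Proposition 5.1 with Corollary 4.2, taking $\zeta=1/32$ and $\eta$ small enough. ∎

*Proof of Proposition 2.1.* Apply Corollary 4.2 with the exhaustive list and let $\eta\downarrow0$. For exact recovery, use $\sup_{x\ge0}(e^{-x}-e^{-\lambda x})\le\lambda-1$. ∎

*Proof of Theorem 1.1.* Propositions 2.1 and 2.2 give (i). For (ii), pass to a subsequence on which $n\rho$ converges in $[0,\infty]$. If the limit is positive and finite, then (2) holds and the same propositions apply. If it is $0$ or $\infty$, use Fact A.1 to compare with the noise level at which $n\rho$ equals an arbitrarily small or large constant. This is valid because $\rho$ is increasing in $r$. Part (iii) follows from the noiseless case of Proposition 2.2 and Fact A.1. ∎

*Proof of Corollary 1.3.* Let $\kappa_1<c_0$ and $p=\lfloor\kappa_1n\rfloor$. There is $c>0$ such that $R_H^*\le2\rho$ for all large $n$ and all $e^{-cn}\le r\le c$. Otherwise a subsequence satisfying (2) would contradict Theorem 1.1(i). Fact A.1 extends this to
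$$R_H^*\le C\min(1,r)+Ce^{-cn}\qquad\text{for all }r\ge0,\ p\le\kappa_1n.$$
The lower bound $R_H^*\ge c\min(1,r)$ holds in every dimension by Anonymous (2026, Proposition 2.4). The criterion $nr\to0$ follows from Theorem 1.1(ii) at $p=1$ and $p=\lfloor\kappa_1n\rfloor$, together with Fact A.1.

Conversely, (1) shows that $A(c_0,\delta)\to\infty$ as $\delta\uparrow c_0$. At $p=\lfloor c_0n\rfloor$ and $r=1/n$, Fact A.1 and Theorem 1.1(i) therefore give $R_H^*/r\to\infty$. Hence the displayed upper bound fails for every $\kappa_1\ge c_0$. ∎
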